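# Unbalanced Juries and Unequal Representation of Equal Groups: Strike and Replace with Many Challenges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what distribution of jury compositions the Strike and Replace procedure produces. We answer in the limit where the jury size is fixed and both parties hold the same, growing number of challenges. If the density of conviction probabilities is positive and Lipschitz at its median, the number of jurors below the median is asymptotically uniform. Strike and Replace then selects unbalanced juries more often than a random draw and less often than Struck. Suppose instead that two equal-sized, non-overlapping groups meet at the median with different positive densities, each Lipschitz there. Then Strike and Replace under-represents the group with the higher density, although Struck treats the groups equally. We compute that group's limiting expected share, which tends to $1-2/\pi$ as the ratio of the densities grows.

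## 1 Introduction

A peremptory challenge affects more than the seat on which it is used. A party that spends challenges early must be more tolerant later, so jurors who were drawn independently are no longer independent once seated. Challenges meant to remove partial individuals can therefore produce a jury that leans to one side as a whole.

Under the Struck procedure (*STR*), where the parties see the whole panel before challenging, this effect reduces to a calculation with order statistics. Under Strike and Replace (*REP*), where candidates are examined one at a time, the jury is the outcome of a dynamic game. Moro and Van der Linden (2024), henceforth MV, simulate this game. Depending on the population, they find that *REP* can select unbalanced juries more often than both *STR* and a random draw (*RAN*), or less often than both.

This paper asks whether the composition of a *REP* jury nevertheless follows a simple law once challenges are plentiful. Throughout, the jury size $j$ is fixed and the number of challenges grows. We assume that, on each side of the relevant quantile, the density of conviction probabilities has a positive limit which it approaches at a Lipschitz rate.

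Section 2 presents the model and Section 3 an example. Section 4 derives the limiting joint distribution of the jurors under equilibrium play. The next two sections apply it to parties with equally many challenges.

In Section 5 the density has no jump at the median. We show that the number of jurors below the median becomes **uniform on $\{0,\dots,j\}$**. In the limit, a jury of twelve splits 12–0 exactly as often as it splits 6–6. This yields a strict ranking of the three procedures.

In Section 6 two non-overlapping groups of equal size meet at the median with different densities. We show that **the group with the higher density gets less than half of the seats in the limit**, whichever party it favors. As the density ratio grows, the other group's limiting expected share tends to $2/\pi\approx 64\%$.

### Related Literature

The sequential game is due to Roth, Kadane and DeGroot (1977) and Brams and Davis (1978). The closest results are those of Flanagan (2015) and MV. Flanagan shows that challenges can make entirely one-sided juries more likely. For equal numbers of challenges, MV prove that *STR* selects unbalanced juries more often than *RAN*, and that it represents equal-sized non-overlapping groups equally (Propositions 6 and 7 of the arXiv version). They treat both questions for *REP* by simulation. Flanagan (2025), Cohen et al. (2026) and Takatsuji (2026) study alternative mechanisms and criteria for representative juries. We know of no earlier limit law for the composition of an equilibrium *REP* jury.

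Several ingredients come from elsewhere. For $j=1$, the value recursion is the threshold recursion of Derman, Lieberman and Ross (1972). Tracking the remaining budget per remaining candidate is standard in the multisecretary problem (Arlotto and Gurvich 2019; Bray 2019). Bounding a value function by inductive envelopes follows Lueker (1998) and the monotone-scheme method of Barles and Souganidis (1991). The passage from an urn to a Brownian bridge appears in Shepp (1969), and the uniform occupation time of the bridge is Lévy's (1939). The eigenvalue $\lambda(y)$ below is the exponent for square-root boundaries studied since Breiman (1967).

## 2 Model

We use the model of MV. Each potential juror has a conviction probability drawn independently from a random variable $C$ on $[0,1]$, with distribution function $F$ and density $f$. A jury $c_1,\dots,c_j$ convicts with probability $\prod_i c_i$. The **plaintiff** maximizes the expectation of this product and has $p$ challenges. The **defendant** minimizes it and has $d$ challenges. The panel size is $n=j+d+p$.

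*RAN* seats $j$ independent draws. Under *STR*, the $p$ lowest and the $d$ highest of $n$ draws are removed. Under *REP*, draws are revealed one at a time, and each is seated unless a party challenges it on the spot.

A subgame of *REP* is a triple $(\kappa,\delta,k)$: the empty seats, the defendant's remaining challenges and the plaintiff's remaining challenges. Its **size** is $N=\kappa+\delta+k$. Brams and Davis (1978) show that its value satisfies $V(0,\delta,k)=1$ and, for $\kappa\ge1$,

$$V(\kappa,\delta,k)=\mathbb E\min\Big\{\max\big\{V(\kappa,\delta,k-1),\;C\,V(\kappa-1,\delta,k)\big\},\;V(\kappa,\delta-1,k)\Big\},\tag{1}$$

with the conventions $V(\kappa,\delta,-1)=0$ and $V(\kappa,-1,k)=\infty$. In equilibrium the plaintiff challenges draws below $t_P$ and the defendant challenges draws above $t_D$, where

$$t_P=\frac{V(\kappa,\delta,k-1)}{V(\kappa-1,\delta,k)}\;\le\;t_D=\frac{V(\kappa,\delta-1,k)}{V(\kappa-1,\delta,k)}.\tag{2}$$

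Fix $q\in(0,1)$ and a point $m$ with $F(m)=q$. We call $F$ **regular at $m$** if there are constants $f_-,f_+>0$ such that

$$f(m-x)=f_-+O(x),\qquad f(m+x)=f_++O(x)\qquad\text{as }x\downarrow0.$$

This places no restriction on $f$ away from $m$. The beta mixtures simulated by MV are regular with $f_-=f_+$. Two uniform groups on adjacent intervals are regular at their common boundary, typically with $f_-\ne f_+$.

Let $L_M$ be the number of jurors below $m$ under procedure $M$. With $\sigma=\sqrt{q(1-q)}$, we measure the plaintiff's **surplus** of challenges by

$$z(N,k)=\frac{k-qN}{\sigma\sqrt N}.$$

When $d=p$ we take $q=1/2$. Then $m$ is the median, and the initial surplus $-j/\sqrt n$ tends to zero.

## 3 Unbalanced juries and unequal shares: An illustrative example

Let $j=d=p=1$. Half of the population belongs to group $a$, with $C_a\sim U[0,5/6]$, and half to group $b$, with $C_b\sim U[5/6,1]$. *STR* seats the middle one of three draws, who belongs to group $a$ with probability $1/2$.

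Under *REP*, since $\mathbb EC=2/3$, the first-round thresholds are $t_P=\mathbb E\min\{C,2/3\}=8/15$ and $t_D=\mathbb E\max\{C,2/3\}=4/5$. There are three cases.

| First round | Probability | Chance that the seat goes to group $a$ |
|---|---|---|
| Plaintiff challenges | 0.32 | 0.7 |
| No challenge | 0.16 | 1 |
| Defendant challenges | 0.52 | 0.3 |

Group $a$ obtains the seat with probability $0.54$. The reason is that the thresholds are means. Because group $a$ is more dispersed, it pulls both thresholds to its own side of the median. One might expect more challenges to remove this advantage, but Proposition 3 shows that the probability converges to about $0.63$.

For intuition about larger juries, let $d=p$ be large and imagine that the parties simply spend their challenges at an even pace. The plaintiff challenges the lowest fraction $k/N$ of the population, and the defendant the highest fraction $\delta/N$. The rounds are then draws without replacement from an urn holding $p$ plaintiff's challenges, $d$ defendant's challenges and $j$ seats.

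The difference $k-\delta$ behaves like a Brownian bridge, and seats are filled at uniformly random times. Roughly, a seated juror is below the median when $k<\delta$. The fraction of time a bridge spends below zero is uniform, which suggests that $L_{REP}$ is uniform too.

This argument is only a heuristic, because equilibrium play need not follow an even pace. We will see that its conclusion is right when $f_-=f_+$ and wrong when $f_-\neq f_+$.

## 4 The jury when challenges are numerous

We first define the function that describes the equilibrium pace. Let $D_\lambda$ be the parabolic cylinder function. For $y\in\mathbb R$, let $\lambda(y)$ be the lowest Dirichlet eigenvalue of $-\frac{d^2}{dz^2}+\frac{z^2}4-\frac12$ on $(y,\infty)$. Its eigenfunction is $D_{\lambda(y)}$, which vanishes at $y$ and is positive on $(y,\infty)$. By standard Sturm–Liouville theory, $\lambda(\cdot)$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, with $\lambda(0)=1$.

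Hence there is a unique $z_0$ with $\lambda(z_0)/\lambda(-z_0)=f_+/f_-$. Put $\lambda_\pm=\lambda(\pm z_0)$ and

$$\psi(z)=\begin{cases}D_{\lambda_+}(z)/D_{\lambda_+-1}(z),&z\ge z_0,\\ -D_{\lambda_-}(-z)/D_{\lambda_--1}(-z),&z\le z_0.\end{cases}\tag{3}$$

Lemma 1 shows that $\psi$ vanishes at $z_0$ and that $\psi'$ lies between two positive constants. At $z_0$, we take $\psi'$ to be the right derivative. If $f_-=f_+$, then $\psi(z)=z$.

Given $z_*\in\mathbb R$ and a standard Brownian motion $W$, define

$$dZ_s=\big(\tfrac12Z_s-\psi(Z_s)\big)\,ds+dW_s,\quad Z_0=z_*,\qquad \Lambda_s=\int_0^s\psi'(Z_t)\,dt.\tag{4}$$

Conditionally on $Z$, let $S_1,\dots,S_j$ be independent with $\mathbb P(S_i>s\mid Z)=e^{-\Lambda_s}$. Finally, let

$$\Theta=\mathbb P(Z_{S_1}<z_0\mid Z)=\int_0^\infty\mathbf 1\{Z_s<z_0\}\,e^{-\Lambda_s}\,d\Lambda_s.$$

**Proposition 1.** *Fix $j$ and let $F$ be regular at its $q$-quantile $m$. Let $n\to\infty$ with $z(n,p)\to z_*\in\mathbb R$, and list the jurors selected by REP in uniformly random order. Then*

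$$\Big(\frac{\sqrt n}{\sigma}\big(F(c_i)-q\big)\Big)_{i\le j}\;\Longrightarrow\;\big(e^{S_i/2}\,\psi(Z_{S_i})\big)_{i\le j}.$$

*In particular, $\mathbb P(L_{REP}=x)\to\binom jx\,\mathbb E\big[\Theta^x(1-\Theta)^{j-x}\big]$ for $x=0,\dots,j$.*

Proofs are collected in the Appendix. Here $s=\log(n/N)$ measures time, $Z$ is the plaintiff's surplus, and each empty seat is filled at rate $\psi'(Z)$. The population enters the limit only through the ratio $f_+/f_-$.

The main difficulty concerns this rate. The chance of seating a candidate is a gap of order $1/N$ between two thresholds, each of which we locate only to within $o(N^{-1/2})$. However, the ratios $t_D/t_P$ telescope across subgames of equal size. This determines local averages of the gap, and the randomness of play makes those averages sufficient.

## 5 Unbalanced juries

Following Flanagan and MV, we measure imbalance by the probability that at least $x$ jurors come from a given side of the median.

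**Proposition 2.** *Fix $j$, let $F$ be regular at its median with $f_-=f_+$, and let $d=p\to\infty$.*

*(a) With the REP jurors listed in random order,*

$$\big(2\sqrt n\,(F(c_i)-\tfrac12)\big)_{i\le j}\Longrightarrow\Big(B\big(\tfrac{Y_i}{1-Y_i}\big)\Big)_{i\le j},$$

*where $B$ is a standard Brownian motion and the $Y_i$ are uniform on $[0,1]$, all independent.*

*(b) For every $x\in\{0,\dots,j\}$,*

$$\mathbb P(L_{REP}=x)\longrightarrow\frac1{j+1}.$$

*(c) For all sufficiently large $d=p$ and every integer $x$ with $(j+1)/2<x\le j$,*

$$\mathbb P(L_{RAN}\ge x)<\mathbb P(L_{REP}\ge x)<\mathbb P(L_{STR}\ge x).$$

In the limit, each procedure assigns seats to the two sides of the median by repeatedly tossing one coin. They differ in how the coin's bias is chosen.

| | *RAN* | *REP* | *STR* |
|---|---|---|---|
| Bias of the coin | $1/2$ | uniform on $[0,1]$ | $0$ or $1$ |
| Correlation between two jurors' sides | $0$ | $1/3$ | $1$ |
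| Probability that all jurors are on one side | $2^{1-j}$ | $2/(j+1)$ | $1$ |

Part (c) covers exactly the values of $x$ for which MV compare *STR* with *RAN*. It implies that, for each of their beta mixtures, the reversals found at $d=p=6$ disappear once challenges are numerous enough. How many are needed may depend on $F$ and $j$.

## 6 Representation of equal-sized groups

Now let two groups each make up half of the population, one on each side of the median. With $d=p$, both *RAN* and *STR* give each group an expected share of exactly $1/2$. The next result shows that the failure of *REP* to do so survives in the limit.

**Proposition 3.** *Fix $j$ and consider two non-overlapping groups of equal size. Let $F$ be regular at its median with $f_-\ne f_+$, and put*

$$\rho=\frac{\min\{f_-,f_+\}}{\max\{f_-,f_+\}},\qquad \nu=1-\min\{\lambda_-,\lambda_+\}\in(0,1).$$

*As $d=p\to\infty$, the expected share of seats that REP gives to the group with the higher density at the median converges to*

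$$r^*(\rho)=\frac1{1-\rho}\left[\nu-2\,\frac{\Gamma\big(\frac{\nu+1}2\big)^2}{\Gamma\big(\frac\nu2\big)^2}\right].\tag{5}$$

*Moreover, $r^*(\rho)<1/2$ for every $\rho\in(0,1)$, and $r^*(\rho)\to1-2/\pi$ as $\rho\to0$.*

In the example of Section 3, $\rho=1/5$. Numerically, $\nu\approx0.60$ and $r^*\approx0.37$.

MV trace the unequal shares in their symmetric simulations to the unanimity rule, which makes payoffs multiplicative. The effect here has a different source. It is present with a single juror, its limit does not depend on $j$, and it is the same whether the concentrated group leans toward conviction or acquittal. A group loses seats because its members near the median are perceived as more alike.

## 7 Conclusion

With a fixed jury, a regular population and many equal challenges, the division of a *REP* jury around the median is governed by one number, the ratio of the two densities there. When the ratio is one, all divisions are equally likely in the limit. Otherwise the denser side is under-represented.

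These are limit results without a rate of convergence, and we do not claim that they approximate a jury of twelve with six challenges per side. They also leave open the case in which the jury grows with the panel, and that of populations whose density vanishes at the median.

## A Appendix

Throughout, $F$ is regular at $m$, and constants may depend on $F$, $q$ and $j$. Let $H(u)=f_+u$ for $u\ge0$ and $H(u)=f_-u$ for $u<0$, so that

$$F(m+u)=q+H(u)+O(u^2).\tag{A.1}$$

Define $\phi=H^{-1}\circ\psi$ and, for real $x$,

$$U_N(x)=\sigma N^{-1/2}\,\phi\big(z(N,x)\big).$$

### A.1 Preliminary results

#### Properties of the limiting thresholds

**Lemma 1.** *The function $\psi$ is well defined, $\psi(z_0)=0$, and $\psi(z)-z$ is bounded. To the right and left of $z_0$ respectively,*

$$\psi'=\psi\,(\psi-z)+\lambda_\pm.\tag{A.2}$$

*The function $\phi$ is $C^2$, $\phi'$ lies between two positive constants, $(1+|z|)\phi''(z)$ is bounded, and*

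$$\phi''+(z-2\psi)\phi'+\phi=0.\tag{A.3}$$

*Proof.* We use the following standard formulas (DLMF, Chapter 12), the last as $z\to\infty$:

$$D_\lambda'=-\tfrac z2D_\lambda+\lambda D_{\lambda-1},\qquad D_{\lambda-1}'=\tfrac z2D_{\lambda-1}-D_\lambda,$$

$$D_\lambda(z)=z^\lambda e^{-z^2/4}\Big(1-\tfrac{\lambda(\lambda-1)}{2z^2}+O(z^{-4})\Big).$$

Let $\lambda=\lambda(y)$. For $z\ge y$ we have $e^{-z^2/4}D_{\lambda-1}(z)=\int_z^\infty e^{-t^2/4}D_\lambda(t)\,dt>0$. Thus $Q=D_\lambda/D_{\lambda-1}$ is smooth on $[y,\infty)$, vanishes at $y$, and is positive afterwards. Differentiating gives

$$Q'=Q(Q-z)+\lambda,\qquad Q''=(2Q-z)Q'-Q.$$

The expansion of $D_\lambda$ gives $Q=z-(\lambda-1)/z+O(z^{-3})$. Hence $Q'=1+O(z^{-2})$ and $Q''=O(1/z)$.

We have $Q'(y)=\lambda>0$. At any later zero of $Q'$ we would have $Q''=-Q<0$, so $Q'$ would stay negative from then on. This contradicts $Q'\to1$. Therefore $Q'$ lies between two positive constants.

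Apply this to both branches of (3). The one-sided derivatives of $\phi$ at $z_0$ are $\lambda_\pm/f_\pm$, which agree by the choice of $z_0$. Equation (A.3) holds on each side of $z_0$, and it shows that the one-sided second derivatives agree as well. ∎

Since $\psi(z)-z$ is bounded, we have, uniformly in $x\in\mathbb R$,

$$q+H(U_N(x))=x/N+O(N^{-1/2}).\tag{A.4}$$

#### A one-round expansion

**Lemma 2.** *Fix $\varepsilon\in\mathbb R$, $b<\infty$ and $g\in C^2(\mathbb R)$. Let $e_N=\varepsilon(\sqrt N-\sqrt{N-1})$, and write*

$$z=z(N,x),\qquad u=U_N(x),\qquad u_\xi=U_{N-1}(x-e_N-\xi)\quad(\xi=0,1).$$

*Let $\theta$ be either $q+H(u_0)$ or $q+H(u_1)$. Uniformly over $x$ with $|u|\le b$, we have $u_\xi-u=O(1/N)$ and*

$$\theta g(u_1)+(1-\theta)g(u_0)-g(u)=-\frac{\varepsilon\,g'(u)\phi'(z)}{2N^{3/2}}+o(N^{-3/2}).$$

*Proof.* The bound on $u$ makes $z$ and $\phi(z)$ both $O(\sqrt N)$. Therefore $\Delta_\xi=z(N-1,x-e_N-\xi)-z$ satisfies

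$$\Delta_\xi=\frac{q-\xi}{\sigma\sqrt N}+\frac z{2N}-\frac{\varepsilon}{2\sigma N}+O(N^{-3/2})=O(N^{-1/2}).\tag{A.5}$$

By Lemma 1, $\phi''$ is uniformly continuous. Taylor's formula gives

$$u_\xi-u=\frac\sigma{\sqrt N}\Big[\frac{\phi(z)}{2N}+\phi'(z)\Delta_\xi+\tfrac12\phi''(z)\Delta_\xi^2+o(1/N)\Big]=O(1/N).$$

Average over $\xi$, with weight $\bar\theta=q+H(u)=q+\sigma\psi(z)/\sqrt N$ on $\xi=1$ and weight $1-\bar\theta$ on $\xi=0$. These weights are bounded, and their signs play no role. The averages of $\Delta_\xi$ and $\Delta_\xi^2$ are respectively

$$\frac1N\Big(\frac z2-\psi(z)-\frac\varepsilon{2\sigma}\Big)+O(N^{-3/2})\qquad\text{and}\qquad\frac1N+O\big((1+|z|)N^{-3/2}\big).$$

Using (A.3) and the boundedness of $(1+|z|)\phi''$, the average of $u_\xi-u$ is

$$-\varepsilon\phi'(z)/(2N^{3/2})+o(N^{-3/2}).$$

Finally, $g(u_\xi)-g(u)=g'(u)(u_\xi-u)+O(N^{-2})$. Replacing $\bar\theta$ by $\theta=\bar\theta+O(1/N)$ changes the average by $O(N^{-2})$. ∎

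#### Values of large subgames

**Lemma 3.** *Fix $R<\infty$. As $N\to\infty$, uniformly over subgames of size $N$ with $\kappa\le j$ and $|z(N,k)|\le R$,*

$$V(\kappa,\delta,k)=\big(m+U_N(k)\big)^\kappa+o(N^{-1/2}).$$

*Proof.* Fix $\varepsilon>0$ and put $s_N=K+\varepsilon\sqrt N$, with $K\ge0$ chosen below. We construct upper and lower bounds valid in all subgames with $\kappa\le j$.

**Upper bound.** We first choose $\eta'>0$ with $q+H(\eta')<1$, and a $C^2$ function $G:\mathbb R\to(0,\infty)$ with $G'>0$, such that

$$G(u)=m+u+O(u^2)\text{ near }0,\qquad G(\eta')\ge1,\qquad F(G(u))\ge\min\{1,\,q+H(u)\}\text{ for all }u.$$

To do so, take $G(u)=m+u+au^2$ on $[-\eta,\eta]$. By (A.1), for $a$ large and then $\eta$ small, $F(G(u))>q+H(u)$ whenever $0<|u|\le\eta$. Extend $G$ to the left, keeping it so close to $G(-\eta)$ that $F\circ G\ge q+H(-\eta)$. Choose $\eta'>\eta$ with $q+H(\eta')<F(G(\eta))$, and extend $G$ to the right so that $G(\eta')\ge1$.

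We claim that for a suitable $K$ and all $N\ge1$,

$$V(\kappa,\delta,k)\le G(u)^\kappa,\qquad\text{where }u=U_N(x),\quad x=k+\kappa+s_N.\tag{A.6}$$

This is immediate if $\kappa=0$ or $u\ge\eta'$. Otherwise, since $x\ge0$, (A.4) confines $u$ to a bounded interval that does not depend on $K$. By (A.4) and Lemma 2, there is an $N_0\geq1$, independent of $K$, such that $N>N_0$, $1\le\kappa\le j$ and $u<\eta'$ imply the following:

- $\delta\ge1$, because $\delta=0$ would give $x\ge N$;
- $\theta:=q+H(u_1)<1$;
- $\theta G(u_1)^\kappa+(1-\theta)G(u_0)^\kappa\le G(u)^\kappa$.

Choose $K$ so large that $u\ge\eta'$ whenever $N\le N_0$, and proceed by induction on $N$.

Let $A_\xi=G(u_\xi)$, so that $A_1<A_0$. The induction hypothesis gives

$$V(\kappa,\delta,k-1)\le A_1^\kappa,\qquad V(\kappa-1,\delta,k)\le A_1^{\kappa-1},\qquad V(\kappa,\delta-1,k)\le A_0^\kappa.$$

The integrand in (1) is thus at most $A_0^\kappa$, and at most $A_1^\kappa$ when $C\le A_1$. Since $F(A_1)\ge\theta$,

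$$V(\kappa,\delta,k)\le\theta A_1^\kappa+(1-\theta)A_0^\kappa\le G(u)^\kappa.$$

This proves (A.6).

**Lower bound.** The mirror-image construction starts from $m+u-au^2$. It gives a new $\eta'>0$ with $q+H(-\eta')>0$, and a new $C^2$ function $G:\mathbb R\to\mathbb R$ with $G'>0$, such that

$$G(u)=m+u+O(u^2)\text{ near }0,\qquad G(-\eta')\le0,\qquad F(G(u))\le\max\{0,\,q+H(u)\}\text{ for all }u.$$

Write $[t]_+=\max\{t,0\}$ and $0^0=1$. We claim that for a suitable $K$,

$$V(\kappa,\delta,k)\ge[G(u)]_+^\kappa,\qquad\text{where }u=U_N(x),\quad x=k-s_N.\tag{A.7}$$

This is immediate if $\kappa=0$ or $u\le-\eta'$. Otherwise $u$ is bounded independently of $K$, because $x\le N$. Apply (A.4), and Lemma 2 with $-\varepsilon$ in place of $\varepsilon$. For $N$ above some $N_0$ independent of $K$, we obtain $k\ge1$, $\theta:=q+H(u_0)>0$ and

$$\theta A_1+(1-\theta)A_0\ge G(u),\qquad\text{where }A_\xi=G(u_\xi).$$

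A large $K$ again covers $N\le N_0$. For $N>N_0$, the induction hypothesis gives

$$V(\kappa,\delta,k-1)\ge[A_1]_+^\kappa,\qquad V(\kappa-1,\delta,k)\ge[A_0]_+^{\kappa-1},\qquad V(\kappa,\delta-1,k)\ge[A_0]_+^\kappa.$$

The integrand in (1) is thus at least $[A_1]_+^\kappa$, and at least $[A_0]_+^\kappa$ when $C>A_0$. Jensen's inequality and $F(A_0)\le\theta$ give

$$V(\kappa,\delta,k)\ge\big[F(A_0)A_1+(1-F(A_0))A_0\big]_+^\kappa\ge[G(u)]_+^\kappa.$$

This proves (A.7).

**Conclusion.** The function $U_N$ has Lipschitz constant $\sup\phi'/N$. For $|z(N,k)|\le R$, both bounds therefore differ from $(m+U_N(k))^\kappa$ by at most a constant multiple of $\varepsilon N^{-1/2}$, plus $o(N^{-1/2})$. The constant does not depend on $\varepsilon$, which was arbitrary. ∎

#### Thresholds and seating probabilities

Let $h(\kappa,N,k)=F(t_D)-F(t_P)\ge0$ be the probability that the current candidate is seated.

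**Lemma 4.** *Fix $R<\infty$ and $1\le\kappa\le j$.*

*(a) Uniformly over $k$ with $z=z(N,k)\in[-R,R]$, both $F(t_P)$ and $F(t_D)$ equal $q+\sigma N^{-1/2}(\psi(z)+o(1))$. In particular, $h=o(N^{-1/2})$.*

*(b) Uniformly over intervals $I\subseteq[-R,R]$,*

$$\sum_{k:\,z(N,k)\in I}\Big(h(\kappa,N,k)-\frac{\kappa\,\psi'(z(N,k))}{N}\Big)=o(N^{-1/2}).$$

*Proof.* By (2) and Lemma 3, both thresholds equal $m+\sigma N^{-1/2}(\phi(z)+o(1))$. Part (a) follows from (A.1).

For (b), put $v(k)=V(\kappa,N-1-\kappa-k,k)$. By (2), $t_D/t_P=v(k)/v(k-1)$. Hence, uniformly,

$$t_D-t_P=(m+o(1))\big(\log v(k)-\log v(k-1)\big).$$

These terms are nonnegative, and Lemma 3 gives

$$\log v(k)=\kappa\log m+\frac{\kappa\sigma\phi(z)}{m\sqrt N}+o(N^{-1/2}).$$

Summing over an interval with endpoints $z_1\le z_2$ yields

$$\sum(t_D-t_P)=\kappa\sigma N^{-1/2}\big(\phi(z_2)-\phi(z_1)+o(1)\big).\tag{A.8}$$

Fix $\eta>0$. Where $z\ge z_0+\eta$, both thresholds eventually exceed $m$, so $h=(f_++o(1))(t_D-t_P)$. Where $z\le z_0-\eta$, the same holds with $f_-$. Since $f$ is bounded near $m$, (A.8) shows that the remaining terms contribute $(O(\eta)+o(1))N^{-1/2}$. Letting $\eta\downarrow0$,

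$$\sum h=\kappa\sigma N^{-1/2}\big(\psi(z_2)-\psi(z_1)+o(1)\big).$$

The points $z(N,k)$ are spaced $1/(\sigma\sqrt N)$ apart, so the Riemann sum $\sum\kappa\psi'/N$ has the same expansion. ∎

#### Filling the next seat

**Lemma 5.** *Fix $1\le\kappa\le j$. Start REP in subgames with $\kappa$ empty seats, size $n\to\infty$, and surplus tending to $z_*$. Let $N^\circ$ and $z^\circ$ be the size and the surplus in the round where the next juror is seated. Then*

$$\big(\log(n/N^\circ),\,z^\circ\big)\Longrightarrow(S,Z_S),$$

*where $\kappa\Lambda_S=\mathcal E$ and $\mathcal E$ is a standard exponential variable independent of $Z$.*

*Proof.* Fix $T<\infty$ and $R>|z_*|$. Consider the rounds $i=0,1,\dots$ for which $N_i=n-i\ge e^{-T}n$.

**Step 1: An auxiliary chain.** Let $\psi_R$ be continuous, equal to $\psi$ on $[-R,R]$, and constant on each side of that interval. Define a chain $k_i$ that starts from the plaintiff's initial number of challenges and in each round either falls by one or stays put. Write $\zeta_i=z(N_i,k_i)$.

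- If $|\zeta_i|\le R$, set $h_i=h(\kappa,N_i,k_i)$. The chain falls with probability $F(t_P)/(1-h_i)$.
- Otherwise, set $h_i=\kappa\psi'(\zeta_i)/N_i$. The chain falls with probability $q+\sigma N_i^{-1/2}\psi_R(\zeta_i)$.

With $\mathcal E$ independent of the chain, mark the first round $i$ in which $\sum_{l\le i}-\log(1-h_l)>\mathcal E$. Up to the marked round or the first exit from $[-R,R]$, this construction has the law of *REP*, with the mark as the seating.

By Lemma 4(a), the chain falls with probability $q+\sigma N_i^{-1/2}(\psi_R(\zeta_i)+o(1))$, uniformly. Now use (A.5) with $\varepsilon=0$. On bounded sets, the increments of $\zeta_i$ are $O(n^{-1/2})$, with conditional mean and variance

$$\frac{\zeta_i/2-\psi_R(\zeta_i)+o(1)}{N_i}\qquad\text{and}\qquad\frac{1+o(1)}{N_i}.$$

On the clock $s=\log(n/N_i)$, a round lasts $(1+o(1))/N_i$.

A chain with vanishing jumps, whose drift and variance per unit time converge locally uniformly to Lipschitz coefficients, converges to the corresponding diffusion (Ethier and Kurtz 1986, Theorem 7.4.1). So $\zeta$ converges on $[0,T]$ to the diffusion $Z^R$ with drift $z/2-\psi_R(z)$ and unit variance. This diffusion agrees with $Z$ until it leaves $[-R,R]$.

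**Step 2: Averaging the seating probabilities.** Write $h_i-\kappa\psi'(\zeta_i)/N_i=g_i(k_i)$. By Lemma 4, there is a sequence $\gamma_n\to0$ such that, for all $i$ and all intervals $J$ of integers,

$$\Big|\sum_{k\in J}g_i(k)\Big|\le\gamma_nn^{-1/2},\qquad\sum_k|g_i(k)|=O(n^{-1/2}).\tag{A.9}$$

The second bound uses $h\ge0$. We show that $X=\sum_{i\le i'}g_i(k_i)$ tends to zero in $L^1$, uniformly in the deterministic endpoint $i'$.

First let $\mathbb P_0$ be the law under which the chain falls independently with probability $q$ in each round. For $l>i$, the conditional law of $k_l$ given $k_i$ is a shifted binomial. Its mass function is unimodal with maximum $O((l-i)^{-1/2})$. It is therefore a nonnegative combination of indicators of intervals, with total weight of that order. By (A.9),

$$\big|\mathbb E_0[g_l(k_l)\mid k_i]\big|=O\Big(\frac{\gamma_n}{\sqrt{n(l-i)}}\Big),\qquad \mathbb E_0|g_i(k_i)|=O\Big(\frac1{\sqrt{n(i+1)}}\Big).$$

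Expanding the square and using the Markov property,

$$\mathbb E_0X^2\le\sum_i\mathbb E_0|g_i(k_i)|\,\bigg(\frac{\gamma_n}{\sqrt n}+2\sum_{l>i}O\Big(\frac{\gamma_n}{\sqrt{n(l-i)}}\Big)\bigg)=O(\gamma_n).$$

The auxiliary chain always falls with probability $q+O(n^{-1/2})$. Its likelihood ratio with respect to $\mathbb P_0$ therefore has second moment at most $(1+O(1/n))^n=O(1)$. The Cauchy–Schwarz inequality gives $\mathbb E|X|\to0$.

**Step 3: Passing to the limit.** The function $\psi'$ is bounded and continuous except at $z_0$, where $Z^R$ spends zero time. Hence the partial sums of $\kappa\psi'(\zeta_i)/N_i$ converge, jointly with the path, to $\kappa\int_0^s\psi'(Z^R_t)\,dt$.

By Step 2 and $\max_ih_i\to0$, the partial sums of $-\log(1-h_i)$ have the same limit at any finite set of times. They are monotone and the limit is continuous, so this convergence holds in the uniform topology on $[0,T]$. The limit is also strictly increasing. It follows that the marked time, truncated at $T$, and the position at that time converge jointly with the path.

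Since $\psi'$ is bounded below, $S$ is finite. Taking $T$ and then $R$ large makes $\mathbb P(S\ge T)+\mathbb P(\sup_{s\le T}|Z_s|\ge R)$ arbitrarily small, which removes both truncations. ∎

### A.2 Proof of Proposition 1

Apply Lemma 5 with $\kappa=j$. The seated juror lies between $t_P$ and $t_D$. By Lemma 4(a), her conviction probability $c$ satisfies

$$\frac{\sqrt n}\sigma\big(F(c)-q\big)=\sqrt{n/N^\circ}\;\psi(z^\circ)+o_{\mathbb P}(1).$$

The next subgame has $j-1$ empty seats, size $N^\circ-1$ and surplus $z^\circ+o_{\mathbb P}(1)$.

Lemma 5 holds along every sequence of starting subgames whose size diverges and whose surplus converges. By Skorokhod's representation and the Markov property, we may therefore apply it in turn with $\kappa=j-1,\dots,1$. The strong Markov property joins the limiting pieces into a single copy of $Z$.

The seats are filled when $\Lambda$ reaches

$$\frac{\mathcal E_1}j,\qquad\frac{\mathcal E_1}j+\frac{\mathcal E_2}{j-1},\qquad\dots,$$

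where the $\mathcal E_i$ are standard exponentials, independent of each other and of $Z$. These levels are distributed as the order statistics of $j$ independent standard exponentials. In random order, the seating times are thus $S_1,\dots,S_j$. This proves the first claim.

A juror is below $m$ exactly when $F(c_i)-q<0$, and the corresponding limit variable is negative exactly when $Z_{S_i}<z_0$. That variable is almost surely nonzero, because $S_i$ has a density given $Z$ and $Z$ spends zero time at $z_0$. Given $Z$, the events $\{Z_{S_i}<z_0\}$ are independent with probability $\Theta$. The second claim follows. ∎

### A.3 Proof of Proposition 2

**Part (a).** Here $q=\sigma=1/2$, $z_*=z_0=0$ and $\psi=D_1/D_0=z$. Thus $\Lambda_s=s$, and the variables $Y_i=1-e^{-S_i}$ are independent uniforms, independent of $Z$. Equation (4) gives

$$e^{s/2}Z_s=\int_0^se^{t/2}\,dW_t=B(e^s-1)$$

for a standard Brownian motion $B$. Since $e^{S_i}-1=Y_i/(1-Y_i)$, the claim follows from Proposition 1.

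**Part (b).** The process $(1-t)B(t/(1-t))$, $0\le t<1$, is a standard Brownian bridge, and $\Theta$ is the time it spends below zero. By Lévy's theorem, this time is uniform on $[0,1]$. Hence

$$\mathbb P(L_{REP}=x)\to\binom jx\int_0^1t^x(1-t)^{j-x}\,dt=\frac1{j+1}.$$

**Part (c).** By the central limit theorem,

$$\mathbb P(L_{STR}\ge x)=\mathbb P\big(Bi(j+2p,\tfrac12)\ge p+x\big)\to\tfrac12.$$

By (b), $\mathbb P(L_{REP}\ge x)\to(j+1-x)/(j+1)$, which is less than $1/2$.

For *RAN*, consider the $2(j+1-x)$ values that are at least $x$ or at most $j-x$. Since $x>(j+1)/2$, some central values remain, and each has strictly larger $Bi(j,1/2)$ probability than any of these tail values. The average probability of a tail value is therefore below $1/(j+1)$. By symmetry, $\mathbb P(L_{RAN}\ge x)<(j+1-x)/(j+1)$. ∎

### A.4 Proof of Proposition 3

Here $z_*=0$. Exchanging $f_-$ and $f_+$ replaces $\psi(z)$ by $-\psi(-z)$, and so replaces $\Theta$ by $1-\Theta$ in law. We may therefore assume $f_-<f_+$. Then $z_0>0$, $\lambda_-=1-\nu$ and $\rho=\lambda_-/\lambda_+$. By Proposition 1, the expected share of the upper group converges to $r^*=1-\mathbb E\Theta$.

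**The formula.** Differentiating (A.3) away from $z_0$ gives

$$\tfrac12\phi'''+\big(\tfrac z2-\psi\big)\phi''-\psi'\phi'=-\phi'.$$

The function $\phi'$ is $C^1$ and piecewise $C^2$, so Itô's formula applies to it. Since $\phi''$ is bounded,

$$e^{-\Lambda_s}\phi'(Z_s)+\int_0^se^{-\Lambda_t}\phi'(Z_t)\,dt$$

is a martingale. Let $s\to\infty$, and use $\phi'=\psi'/f_\pm$ on the two sides of $z_0$. For every starting point $z$,

$$\phi'(z)=\frac{\mathbb E_z\Theta}{f_-}+\frac{1-\mathbb E_z\Theta}{f_+}.\tag{A.10}$$

At $z=0<z_0$, multiplying by $f_-$ gives $\psi'(0)=1-(1-\rho)r^*$.

The standard value $D_\lambda(0)=2^{\lambda/2}\sqrt\pi/\Gamma(\frac{1-\lambda}2)$ gives $\psi(0)=-\mu_\nu$, where

$$\mu_\nu=\sqrt2\;\Gamma\big(\tfrac{\nu+1}2\big)\big/\,\Gamma\big(\tfrac\nu2\big).$$

By (A.2), $\psi'(0)=\mu_\nu^2+1-\nu$. Hence $r^*=(\nu-\mu_\nu^2)/(1-\rho)$, which is (5).

**The inequality.** The number $\mu_\nu$ is the mean of a chi variable with $\nu$ degrees of freedom, whose second moment is $\nu$. In particular $\mu_{\nu+1}^2<\nu+1$. Since $\mu_\nu\mu_{\nu+1}=\nu$,

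$$\nu-\mu_\nu^2<\nu-\frac{\nu^2}{\nu+1}=\frac\nu{1+\nu}.\tag{A.11}$$

Next let $w(z)=\exp(-\int_{z_0}^z\psi)$. By (A.2), $\big((\psi-z)w\big)'=(\lambda_\pm-1)w$ on the two sides of $z_0$. Integrating over each side gives

$$(\lambda_+-1)\int_{z_0}^\infty w\;=\;z_0\;=\;\nu\int_{-\infty}^{z_0}w.$$

By (A.10), $1/f_+\le\phi'\le1/f_-$. So $\psi'\ge1$ to the right of $z_0$ and $\psi'\le1$ to its left. It follows that

$$w(z_0+t)\le e^{-t^2/2}\le w(z_0-t)\qquad\text{for }t\ge0,$$

and hence $\lambda_+-1\ge\nu$. Therefore

$$1-\rho\ge1-\frac{1-\nu}{1+\nu}=\frac{2\nu}{1+\nu}.$$

Together with (A.11), this gives $r^*<1/2$.

**The limit.** As $\rho\to0$ we have $z_0\to\infty$, so $\lambda_-\to0$ and $\nu\to1$. Since $\mu_1^2=2/\pi$, formula (5) tends to $1-2/\pi$. ∎

## References

Arlotto, A., and I. Gurvich. 2019. "Uniformly Bounded Regret in the Multisecretary Problem." *Stochastic Systems* 9(3).

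Barles, G., and P. E. Souganidis. 1991. "Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations." *Asymptotic Analysis* 4(3).

Brams, S. J., and M. D. Davis. 1978. "Optimal Jury Selection: A Game-Theoretic Model for the Exercise of Peremptory Challenges." *Operations Research* 26(6).

Bray, R. L. 2019. "Logarithmic Regret in Multisecretary and Online Linear Programs with Continuous Valuations." arXiv:1912.08917.

Breiman, L. 1967. "First Exit Times from a Square Root Boundary." *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 2.

Cohen, A., A. Klement, Z. Neeman, and E. Solan. 2026. "Adversarial Selection." arXiv:2603.24727.

Derman, C., G. J. Lieberman, and S. M. Ross. 1972. "A Sequential Stochastic Assignment Problem." *Management Science* 18(7).

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.

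Ethier, S. N., and T. G. Kurtz. 1986. *Markov Processes: Characterization and Convergence.* Wiley.

Flanagan, F. X. 2015. "Peremptory Challenges and Jury Selection." *Journal of Law and Economics* 58(2).

Flanagan, F. X. 2025. "(Not) Canceling Out the Cross-Section: Mitigating the Effect of Peremptory Challenges on Jury Selection." *International Review of Law and Economics* 82, 106259.

Lévy, P. 1939. "Sur certains processus stochastiques homogènes." *Compositio Mathematica* 7.

Lueker, G. S. 1998. "Average-Case Analysis of Off-Line and On-Line Knapsack Problems." *Journal of Algorithms* 29(2).

Moro, A., and M. Van der Linden. 2024. "Exclusion of Extreme Jurors and Minority Representation: The Effect of Jury Selection Procedures." *Journal of Law and Economics* 67(2). arXiv:2102.07222.

Roth, A., J. B. Kadane, and M. H. DeGroot. 1977. "Optimal Peremptory Challenges in Trials by Juries: A Bilateral Sequential Process." *Operations Research* 25(6).

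Shepp, L. A. 1969. "Explicit Solutions to Some Problems of Optimal Stopping." *Annals of Mathematical Statistics* 40(3).

Takatsuji, E. 2026. "Selecting Proportional Juries." arXiv:2607.03980.
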